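# Distributed optimization under private hyperbolic cone constraints in Õ(D√n + n) communication rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents must agree on a vector in $\mathbb R^n$ that minimizes a sum of private costs subject to private conic constraints. We study the number of communication rounds needed for high accuracy when a link carries one $n$-vector per round. We assume that the cones are hyperbolicity cones, which include all linear, second-order and semidefinite cones, and that each cost is a sum of Lipschitz convex functions of boundedly many linear forms. The agents know a strictly feasible point and bounds on the problem data, and local computation is not counted. We give a randomized method that finds an $\epsilon$-optimal feasible point in $\tilde O(D\sqrt n+n)$ rounds on a static network of diameter $D$. The number of agents, the degrees of the cones, $1/\epsilon$ and the conditioning enter only through logarithms. The method uses $\tilde O(\sqrt n)$ sequential network-wide sums, like the best interior-point methods for linear programming. It sends $\tilde O(n)$ vectors per link in total, like a cutting-plane method. We also treat time-varying networks with a known mixing time, and problems without an interior point.

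## 1 Introduction

Let $\mathcal N=\{1,\dots,N\}$ be the nodes of a connected undirected network. Node $i$ holds a convex cost $\Phi_i$, a matrix $A_i$, a vector $b_i$ and a closed convex cone $\mathcal K_i$. By exchanging messages with their neighbors, the nodes are to solve

$$\Phi^*\triangleq\min_{x\in\mathbb R^n}\Big\{\Phi(x)\triangleq\sum_{i\in\mathcal N}\Phi_i(x)\ :\ A_ix-b_i\in\mathcal K_i,\ i\in\mathcal N\Big\}.\tag{1}$$

Constrained regression and support vector machines with locally stored data have this form. We write $\mathcal X$ for the feasible set.

A homogeneous polynomial $h$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and $\lambda\mapsto h(\lambda e-w)$ has only real roots for every $w$. Its *hyperbolicity cone* is the set of $w$ for which these roots are all nonnegative. Orthants, second-order cones, semidefinite cones and their products are examples.

**Assumption 1.1.** Each $\mathcal K_i$ is the hyperbolicity cone of a polynomial $h_i$ of degree $m_i\ge1$, and $m\triangleq\sum_im_i$. Each $\Phi_i$ is a finite sum of Lipschitz convex functions, each depending on at most $d\le n$ linear forms in $x$. The Lipschitz constants of all these terms add up to at most $L$.

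**Assumption 1.2.** The nodes know $m,d,L$, a point $x^0$ and radii $r,R>0$ with the following properties. If $\|x-x^0\|\le r$, then $A_ix-b_i\in\operatorname{int}\mathcal K_i$ for all $i$. If $x\in\mathcal X$, then $\|x-x^0\|\le R$.

Corollary 2.3 replaces the interior point by a bound on a primal-dual solution. It also admits arbitrary cones of dimension at most $d$.

**Previous Work.** Aybat and Yazdandoost Hamedani [1] solve (1) for general cones and composite costs by a primal-dual method. It sends $O(1)$ vectors per round and needs $O(1/\epsilon)$ rounds on a static network, and slightly more on a time-varying one. The order $1/\epsilon$ is optimal for nonsmooth decentralized first-order methods when the dimension may grow with $1/\epsilon$; see [13].

In a given dimension, two approaches achieve a logarithmic dependence on $1/\epsilon$. Cutting-plane methods send only $\tilde O(n)$ vectors per link, but need $\tilde O(n)$ sequential steps [20]. Interior-point methods take fewer steps, but a direct implementation sums an $n\times n$ Hessian over the network at each one.

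With the logarithmic barrier, the number of interior-point steps is $\tilde O(\sqrt m)$ [8], which grows with the number of agents. The universal barrier [17] gives $\tilde O(\sqrt n)$ steps, but it is not a sum of local terms. Lee and Sidford [14] obtained $\tilde O(\sqrt n)$ steps for linear programs, and Ghadiri et al. [7] reduced the communication of that method in the coordinator model. Song and Zhang [19] recently obtained $\tilde O(\sqrt n)$ steps for semidefinite programs. These results do not cover hyperbolicity cones, some of which have no semidefinite lift [18].

The table compares these approaches on a static network of diameter $D$, omitting logarithms and data-dependent constants. The two interior-point rows refer to the direct implementation.

| Method | Cones | Rounds, one vector per link per round |
|---|---|---|
| Primal-dual [1] | any | $1/\epsilon$, times a network factor |
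| Cutting planes [20] | any | $Dn$ |
| Logarithmic barrier [8] | hyperbolic | $(D+n)\sqrt m$ |
| Matrix Lee–Sidford barrier [19] | semidefinite | $D\sqrt n+n^{3/2}$ |
| This paper, fixed $d$ | hyperbolic | $D\sqrt n+n$ |

**Contribution.** We show that the step count of interior-point methods and the traffic of cutting-plane methods can be attained together for all hyperbolicity cones. Up to logarithms, the bound does not depend on the number or size of the cones. For $D=\sqrt n$, the number of rounds falls from $n^{3/2}$ to $n$, even for second-order and semidefinite constraints. To our knowledge, this is also the first $\tilde O(\sqrt n)$-step method for hyperbolic programming that works from derivatives of the defining polynomials.

There are two ingredients. The first is a potential that is a sum of local terms: a high Gaussian moment of the hyperbolic eigenvalues. We prove that its condition number near the central path is polylogarithmic, in the mean and covariance jointly (Lemma 1.2). The second is a path-following rule that uses no Hessian and needs the gradient only approximately, in *spectral* norm. This accuracy can be maintained by low-rank messages.

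Several ideas are borrowed. A Gaussian mean cost minus a log-determinant is the objective of Gaussian variational inference [4], and Gaussian smoothing is a standard tool in parallel optimization [3]. For orthants, our potential is a form of the Lewis-weight barrier [14]. Controlling a soft maximum of the errors while making lazy low-rank updates comes from robust interior-point methods [5, 12, 14]. The low-rank approximation is the randomized range finder [9].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the Schatten norm. Expectations are over $g\sim N(0,I_n)$, and $C,C_0,C_1,C_2$ are absolute constants. For an accuracy $\epsilon\in(0,LR]$ and a failure probability $\zeta\in(0,1)$, let

$$\Gamma\triangleq C_0\,\frac{mnLR^2}{r\epsilon\zeta},\qquad\Lambda\triangleq\log\Gamma .$$

The symbol $\tilde O$ hides a fixed polynomial in $\Lambda$ and $d$. After rescaling, we take $L=R=1$.

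### 1.1 Preliminary

We first describe a centralized scheme that tolerates inexact information. Its parameters are

$$k=2\lceil16\log(emn)\rceil,\quad\kappa=C_1(k^2+d+\Lambda),\quad\tau=\frac1{32\kappa},\quad\eta=\frac{\tau}{128k\kappa^2},$$

$$\alpha=\frac\eta{2\kappa},\quad\delta=\frac{\alpha}{16\kappa^{3/2}\sqrt n},\quad T=\Big\lceil\frac{20\Lambda}\delta\Big\rceil .$$

Thus $T=O(\Lambda k\kappa^{11/2}\sqrt n)=\tilde O(\sqrt n)$. We choose $C_1$ large and then $C_0$ large, so that $\tau\ge1/\Gamma$.

For $x\in\operatorname{int}\mathcal X$ and $u\in\mathbb R^n$, let $\lambda_1(x;u),\dots,\lambda_m(x;u)$ be the roots of $\lambda\mapsto\prod_ih_i\big(\lambda(A_ix-b_i)-A_iu\big)$. Define their power sums $F_j(x;u)\triangleq\sum_{l}\lambda_l(x;u)^j$. For a cost $f$, a weight $t>0$ and an invertible matrix $S$, let

$$P_t(x,S)\triangleq t\,\mathbb Ef(x+Sg)+\frac1k\,\mathbb EF_k(x;Sg).\tag{2}$$

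We use two costs:

$$f^{\rm I}(x)=\tfrac12\|x-x^0\|^2,\qquad f^{\rm II}(x)=\mathbb E\,\Phi\big(x+\tfrac{\epsilon}{2\sqrt d}\,g\big).$$

Each is a sum of smooth convex terms that depend on at most $d$ linear forms. The suprema of the Hessian norms of these terms add up to at most $\Gamma^2$. Also, $\Phi\le f^{\rm II}\le\Phi+\epsilon/2$.

The method follows stationary points of $P_t-\log|\det S|$. Its residual is

$$G\triangleq(\gamma,\,W-I),\qquad\gamma\triangleq S^\top\nabla_xP_t,\qquad W\triangleq S^\top\nabla_SP_t .\tag{3}$$

Gaussian integration by parts gives $W=S^\top\mathbb E\big[t\nabla^2f(x+Sg)+k^{-1}\nabla_u^2F_k(x;Sg)\big]S\succeq0$.

We identify a pair $z=(v,\Delta)$, where $\Delta$ is symmetric, with the symmetric matrix

$$\operatorname{diag}\Big(\Delta,\ \tfrac1{\sqrt2}\begin{bmatrix}0&v\\v^\top&0\end{bmatrix}\Big).$$

Then $\|z\|_F^2=\|v\|^2+\|\Delta\|_F^2$, and odd powers of $z$ are again pairs. Since the rank is at most $n+2$, we have $\|z\|_F\le2\sqrt n\|z\|$, and $\|z\|_p\le2\|z\|$ for $p\ge k$. Put $J(z)\triangleq z^{k-1}/\|z^{k-1}\|_F$, with $J(0)=0$.

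The scheme has two phases of $T$ steps each.

- Phase I uses $f^{\rm I}$. It starts at $(x,S)=(x^0,\Gamma^{-5}I)$ and lowers $t$ geometrically from $\Gamma^{10}$ to $\Gamma^{-10}$.
- Phase II continues from that point with $f^{\rm II}$, and raises $t$ geometrically back to $\Gamma^{10}$.

At step $\ell=0,\dots,T-1$ of a phase, the scheme receives a pair $\bar G^\ell$ that estimates the current residual $G^\ell$. It then sets

$$(v,\Delta)=-\alpha J(\bar G^\ell),\qquad x\leftarrow x+S\int_0^1e^{s\Delta}v\,ds,\qquad S\leftarrow Se^\Delta,\qquad t\leftarrow te^{\mp20\Lambda/T}.\tag{4}$$

**Theorem 1.1.** *Suppose Assumptions 1.1 and 1.2 hold. As long as every estimate used satisfies $\|\bar G^\ell-G^\ell\|\le\eta$, the iterates lie in $\operatorname{int}\mathcal X$ and satisfy $W^\ell\preceq2I$. Within each phase they also satisfy $\|W^{\ell+1}-W^\ell\|_F\le\eta$. If all $2T$ estimates have this accuracy, the last iterate satisfies $\Phi(x)\le\Phi^*+\epsilon$.*

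The proof rests on the symmetric bilinear form

$$\mathcal H[z,z']\triangleq\nabla^2P_t(x,S)\big[(Sv,S\Delta),(Sv',S\Delta')\big]+\operatorname{tr}(W\Delta\Delta').$$

We use superscripts $o$ and $c$ for the contributions of the first (objective) and second (constraint) terms of (2).

**Lemma 1.2.** *Let $f\in\{f^{\rm I},f^{\rm II}\}$, $0<t\le\Gamma^{10}$ and $x\in\operatorname{int}\mathcal X$, and suppose $\frac12I\preceq W\preceq2I$. Then:*

*(a) $x+Su\in\mathcal X$ whenever $\|u\|\le1/3$. In particular, $\|S\|\le3$.*

*(b) $\kappa^{-1}\|z\|_F^2\le\mathcal H[z,z]\le\kappa\|z\|_F^2$ for every pair $z$.*

*(c) $\|\gamma^c\|^2\le\frac\kappa2\operatorname{tr}W^c$. Moreover, $\langle\gamma^c,v\rangle\le\operatorname{tr}W^c$ whenever $x+Sv\in\mathcal X$.*

Part (b) is the main point. The constraint term is not convex in $(x,S)$, but its negative curvature has relative size only $1/k^2$. We show that the term $\operatorname{tr}(W\Delta^2)$ absorbs it once $k\gtrsim\log n$.

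## 2 Static Network Topology

In each round, every link may carry $B\ge1$ vectors of $\mathbb R^n$ in each direction. All nodes keep the same copy of $(x,S,t)$. Since (2) is a sum over the nodes, we have $\gamma=\sum_i\gamma_i$ and $W=\sum_iW_i$, where node $i$ computes $\gamma_i$ and $W_i\succeq0$ from its own data. Node 1 holds $f^{\rm I}$.

A *global sum* of a batch of vectors gives every node the same approximation to each sum, with Euclidean error at most $\xi$ per vector. We take

$$\nu\triangleq\lceil\log_2T\rceil+1,\qquad\xi\triangleq\frac{\eta}{8\nu\sqrt n}.$$

Summing $W$ costs $n$ vectors. However, by Theorem 1.1 the change in $W$ over $2^j$ steps has Frobenius norm at most $2^j\eta$. A matrix of rank about $4^j$ therefore approximates this change well enough.

For symmetric matrices $Y_i$ with sum $Y$, define $\operatorname{Sketch}(Y,p)$ as follows.

- If $p\ge n$, compute a global sum of the columns of the $Y_i$ and symmetrize.
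- Otherwise, node 1 draws and broadcasts an $n\times p$ matrix $\Omega$ of independent random signs. The nodes compute a global sum $Z\approx Y\Omega$, an orthonormal basis $Q$ of the range of $Z$, and a global sum $Z'\approx YQ$. They return

$$\hat Y=QZ'^\top+Z'Q^\top-\tfrac12Q(Q^\top Z'+Z'^\top Q)Q^\top .$$

**Lemma 2.1.** *For fixed $Y$, the output of $\operatorname{Sketch}(Y,p)$ satisfies, with probability at least $1-\zeta/(2T)$,*

$$\|\hat Y-Y\|\le C_2\sqrt{\Lambda/p}\,\|Y\|_F+4\xi\sqrt n .$$

Let $q\triangleq\lceil4C_2^2\Lambda\nu^2\rceil$. Figure 1 displays the resulting Gaussian path-following method for static networks, GPF-S.

> **Algorithm GPF-S.** In each of the two phases, for $\ell=0,\dots,T-1$:
>
> 1. Node $i$ computes $\gamma_i^\ell$ and $W_i^\ell$, and stores $W_i^\ell$.
> 2. The nodes compute a global sum $\bar\gamma^\ell\approx\gamma^\ell$.
> 3. If $\ell=0$, set $\bar W^0=\operatorname{Sketch}(W^0,n)$. Otherwise, let $2^j$ be the largest power of two dividing $\ell$, and set
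> $$\bar W^\ell=\bar W^{\ell-2^j}+\operatorname{Sketch}\big(W^\ell-W^{\ell-2^j},\,q4^j\big).$$
> 4. Every node applies (4) with $\bar G^\ell=(\bar\gamma^\ell,\bar W^\ell-I)$.
>
> Output the final $x$.

*Figure 1: Gaussian path following on a static network.*

**Theorem 2.2.** *Suppose Assumptions 1.1 and 1.2 hold. With probability at least $1-\zeta$, all nodes running GPF-S output the same point $x\in\mathcal X$, and $\Phi(x)\le\Phi^*+\epsilon$. The method uses $\tilde O(\sqrt n)$ global sums and broadcasts, which contain $\tilde O(n)$ vectors in total. On a static network of diameter $D$, it takes*

$$\tilde O\big(D\sqrt n+n/B\big)$$

*communication rounds.*

The next result uses a primal-dual solution, as in [1], in place of an interior point. Suppose each constraint splits into blocks $A_i^jx-b_i^j\in\mathcal K_i^j$. Here $\mathcal K_i^0$ is a hyperbolicity cone of degree $m_i\ge1$, and the $\mathcal K_i^j$ with $j\ge1$ are arbitrary closed convex cones of dimension at most $d$. Node $i$ knows a point $e_i$ such that the unit ball around $e_i$ lies in $\mathcal K_i^0$.

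**Corollary 2.3.** *Let the costs satisfy Assumption 1.1, let the constraints be as just described, and let $(x^*,\theta^*)$ be a primal-dual solution of (1). Suppose the nodes know $m$, $d$ and a number $U\ge1$ that bounds*

$$L,\qquad\|x^*\|,\qquad\max_{i,j}\|\theta_i^{*j}\|,\qquad\sum_i\|e_i\|,\qquad\sum_{i,j}\big(\|A_i^j\|+\|b_i^j\|\big).$$

*For $\epsilon\le1$, with probability at least $1-\zeta$, the nodes can agree on a point $x$ with*

$$|\Phi(x)-\Phi^*|\le\epsilon,\qquad\sum_i\operatorname{dist}(A_ix-b_i,\mathcal K_i)\le\epsilon .$$

*The communication bounds are those of Theorem 2.2, with $\Lambda=O(\log(2mnU/(\epsilon\zeta)))$.*

## 3 Dynamic Network Topology

Now let the graph change from round to round, so that no spanning tree can be maintained. In round $s$, the nodes have a doubly stochastic matrix $V^s$ whose off-diagonal entries are supported on the current edges.

**Assumption 3.1.** The nodes know $N$ and an integer $\chi$ such that $\|V^{s+\chi-1}\cdots V^s-\frac1N\mathbf 1\mathbf 1^\top\|\le\frac12$ for all $s$.

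Such a $\chi$ exists when the graphs are jointly connected over windows of bounded length and the edge and diagonal weights are bounded below.

Algorithm GPF-D is GPF-S with a different implementation of the global sums. The nodes first run $O(\chi\Lambda)$ rounds of averaging. Node 1 then floods $N$ times its own estimate, so that all nodes use the same value.

**Theorem 3.1.** *Suppose Assumptions 1.1, 1.2 and 3.1 hold. With probability at least $1-\zeta$, all nodes running GPF-D output the same point $x\in\mathcal X$, and $\Phi(x)\le\Phi^*+\epsilon$. The method takes*

$$\tilde O\big(\chi(\sqrt n+n/B)\big)$$

*communication rounds. Under Assumption 3.1, Corollary 2.3 also holds with this bound.*

## 4 Examples and Limitations

Hinge, logistic and $\ell_1$ terms have $d=1$. So do convex quadratics, after writing them as sums of squares plus an affine term and extending each square linearly outside the relevant bounded interval. Thus the results cover soft-margin support vector machines, with the slack variables eliminated, and constrained LASSO. Either may carry any number of private linear, second-order or semidefinite constraints. Corollary 2.3 also covers exponential and power cones, with $d=3$.

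The results do not cover arbitrary high-dimensional cones or costs, which [1] does. Private auxiliary variables, unless eliminated, count toward $n$. The nodes need global bounds, whereas the static method of [1] uses local step sizes.

The logarithmic factors are large. We count only communication and do not analyze the cost of the local Gaussian integrals, although errors in them can be included in the tolerance $\xi$. We prove no lower bound.

## 5 Appendix

### 5.1 Proof of Lemma 1.2

Fix $x\in\operatorname{int}\mathcal X$. By Assumption 1.2, each $A_ix-b_i$ is interior to $\mathcal K_i$. We use four known facts.

- **(F1)** [6] The roots $\lambda_l(x;u)$ are real, and the largest is sublinear in $u$. Moreover, $x-u\in\mathcal X$ if and only if the largest root is at most 1.
- **(F2)** [2] For every convex $\psi:\mathbb R\to\mathbb R$, the function $u\mapsto\sum_l\psi(\lambda_l(x;u))$ is convex.
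- **(F3)** [11, 15] For any $u,w$, there are real symmetric matrices $B_1,B_2$ such that, for all real $s_1,s_2$, the numbers $\lambda_l(x;s_1u+s_2w)$ are the eigenvalues of $s_1B_1+s_2B_2$.
- **(F4)** [10] For real symmetric $B_1,B_2$ and even $k\ge2$, there is a positive measure $\mu$ on $\mathbb R^2$ with $\operatorname{tr}(s_1B_1+s_2B_2)^k=\int(s_1y_1+s_2y_2)^k\,d\mu(y)$ for all real $s_1,s_2$.

Together, (F3) and (F4) show that

$$\text{for even }j,\text{ the coefficient of }s^j\text{ in }F_k(x;u+sw)\text{ is nonnegative.}\tag{5}$$

We work in the coordinates $u\mapsto x+Su$, so that $S=I$. We suppress $x$, and $\nabla$ applied to $F_j$ means differentiation in $u$.

**Step 1: identities.** Let $\varphi(x)=-\sum_i\log|h_i(A_ix-b_i)|$. For small $s$,

$$\varphi(x-su)=\varphi(x)+\sum_{j\ge1}s^jF_j(u)/j .$$

Hence $F_j(u)=(-1)^j\nabla^j\varphi(x)[u,\dots,u]/(j-1)!$. Differentiating in $x$ along $v$ gives

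$$\partial_vF_j=-\frac j{j+1}\langle\nabla F_{j+1},v\rangle,\qquad\partial_v^2F_j=\frac j{j+2}\,v^\top\nabla^2F_{j+2}\,v.\tag{6}$$

Define

$$M_j(u)\triangleq\frac{\nabla^2F_{j+2}(u)}{(j+2)(j+1)},\qquad|u|\triangleq\max_l|\lambda_l(u)| .$$

By (F1), $|\cdot|$ is a seminorm.

For fixed $u$, the Hessian of $\sum_l\psi(\lambda_l(u))$ is a linear function of $\psi''$, where $\psi$ ranges over polynomials. If $\psi''>0$ on $[-|u|,|u|]$, then $\psi$ agrees near this interval with a convex function on $\mathbb R$. The Hessian is then positive semidefinite by (F2), and by a limit the same holds if $\psi''\ge0$ on the interval. The Riesz representation theorem now gives a positive semidefinite matrix measure $M$ on $[-|u|,|u|]$ with $M_j=\int\lambda^j\,dM$.

Since $k$ is even, it follows that

$$(v^\top M_{k-1}w)^2\le(v^\top M_kv)(w^\top M_{k-2}w),\tag{7}$$

$$M_k\preceq|u|^2M_{k-2},\qquad M_k\preceq|u|^kM_0,\qquad M_{k-2}\preceq4M_k+2^{2-k}M_0.\tag{8}$$

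Here $M_0$ does not depend on $u$. Euler's identity gives

$$F_j(u)=u^\top M_{j-2}(u)\,u,\qquad\nabla F_{k+1}(u)=(k+1)M_{k-1}(u)\,u .$$

Therefore

$$W^c=(k-1)\,\mathbb EM_{k-2}(g),\qquad\operatorname{tr}W^c=\mathbb EF_k(g)\le2n,\qquad\gamma^c=-\mathbb E[M_{k-1}(g)g].\tag{9}$$

**Step 2: part (a) and moment bounds.** By (9), $\mathbb E|g|\le(2n)^{1/k}\le2$. For a unit vector $u$, Jensen's inequality gives $\mathbb E|g|\ge\sqrt{2/\pi}\,|u|$. Hence $|u|\le3\|u\|$ for all $u$, and (F1) gives the inclusion in (a). Since $R=1$, the inclusion implies $\|S\|\le3$ in the original coordinates. It also follows that $M_0\preceq9mI$.

Gaussian concentration gives $\mathbb E|g|^{2k}\le(C\sqrt k)^{2k}$. For $\rho=2C^2k$, we obtain

$$\mathbb E\big[|g|^k1_{|g|>\rho}\big]\le\rho^{-k}\,\mathbb E|g|^{2k}\le2^{-k}.$$

Put $a(v)\triangleq v^\top\mathbb EM_k(g)\,v$. Our choice of $k$ ensures $36km2^{-k}\le\frac14$. Using $W^c\preceq2I$, we obtain from (8) and (9) that

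$$a(v)\le\Big(\frac{2\rho^2}{k-1}+9m2^{-k}\Big)\|v\|^2=O(k)\|v\|^2,\qquad v^\top W^cv\le4k\,a(v)+\tfrac14\|v\|^2.\tag{10}$$

**Step 3: part (c).** By (7), (9) and the Cauchy–Schwarz inequality, $\langle\gamma^c,v\rangle^2\le a(v)\operatorname{tr}W^c$. The first claim follows from (10).

Suppose $x+v\in\mathcal X$, and apply (F3) to $g$ and $v$. By (F1), $B_2\succeq-I$. Thus

$$\frac{\langle\nabla F_{k+1}(g),v\rangle}{k+1}=\operatorname{tr}(B_1^kB_2)\ge-\operatorname{tr}B_1^k=-F_k(g).$$

Taking expectations proves the second claim.

**Step 4: curvature in the covariance.** Let $b(\Delta)\triangleq\mathbb E[(\Delta g)^\top M_{k-2}(g)\Delta g]$, a positive semidefinite quadratic form. We claim that

$$b(\Delta)\le4\log(en)\,\|\Delta\|_F^2.\tag{11}$$

First let $\Pi$ be an orthogonal projection, and put $\pi(s)=\mathbb EF_k((I-\Pi)g+s\Pi g)$. This polynomial is even, because $\Pi g$ is symmetric and independent of $(I-\Pi)g$. By (5), its coefficients are nonnegative. Its degree is at most $k$, so $\pi''(1)\le(k-1)\pi'(1)$.

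Now $\pi''(1)=k(k-1)b(\Pi)$ and $\pi'(1)=k\operatorname{tr}(W^c\Pi)$. Hence $b(\Pi)\le2\operatorname{rank}\Pi$.

Next let $\Delta\succeq0$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_n$, and set $\sigma_{n+1}=0$. Write $\Delta=\sum_j(\sigma_j-\sigma_{j+1})\Pi_j$, where $\Pi_j$ is a projection of rank $j$. Since $\sqrt b$ is a seminorm,

$$\sqrt{b(\Delta)}\le\sqrt2\sum_j\sigma_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{2\log(en)}\,\|\Delta\|_F .$$

Splitting a general $\Delta$ into its positive and negative parts proves (11).

The objective satisfies a similar bound. Let $H_l(g)\succeq0$ be $t$ times the Hessian of the $l$-th term of $f$ at $x+g$, in the present coordinates, and let $H=\sum_lH_l$. Then $W^o=\mathbb EH$. By (a), $\sum_l\sup\|H_l\|\le9\Gamma^{12}$.

The matrix $H_l$ depends only on the projection $g_l$ of $g$ onto a subspace of dimension at most $d$. The remainder $g-g_l$ is centered and independent of $g_l$. Therefore

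$$\mathbb E[(\Delta g)^\top H_l\Delta g]\le\mathbb E\big[(1+\|g_l\|^2)\operatorname{tr}(\Delta H_l\Delta)\big].$$

For $K=C(d+\Lambda)$, the chi-square tail bound gives $\mathbb E[\|g_l\|^21_{\|g_l\|^2>K}]\le1/(9\Gamma^{12})$. Summing over $l$ and using $W^o\preceq2I$ yields

$$b^o(\Delta)\triangleq\mathbb E[(\Delta g)^\top H\Delta g]\le(2K+3)\|\Delta\|_F^2.\tag{12}$$

**Step 5: part (b).** By (6), the second derivative of the constraint term along $z=(v,\Delta)$ is

$$c\triangleq(k+1)\,a(v)-2k\,\mathbb E[v^\top M_{k-1}(g)\Delta g]+(k-1)\,b(\Delta).$$

Abbreviate $a=a(v)$ and $b=b(\Delta)$. By (7), the middle term has absolute value at most

$$2k\sqrt{ab}\le\Big(k+1-\frac1k\Big)a+\frac{k^2}{k+1-1/k}\,b\le\Big(k+1-\frac1k\Big)a+\Big(k-1+\frac2k\Big)b .$$

Hence $c\ge a/k-2b/k$. Also $c\le(2k+1)(a+b)$.

The second derivative of the objective term is $o\triangleq\mathbb E[(v+\Delta g)^\top H(v+\Delta g)]\ge0$. Since $k\ge32\log(en)$, inequality (11) gives $2b/k\le\frac14\|\Delta\|_F^2$. Thus

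$$\mathcal H[z,z]=c+o+\operatorname{tr}(W\Delta^2)\ge\frac ak+o+\frac14\|\Delta\|_F^2.\tag{13}$$

It remains to control $v$. We have $v^\top W^ov\le2o+2b^o$. Together with (10), this gives

$$\tfrac12\|v\|^2\le v^\top Wv\le4ka+\tfrac14\|v\|^2+2o+2b^o .$$

By (12) and (13), we conclude that $\|z\|_F^2\le O(k^2+K)\,\mathcal H[z,z]$.

For the upper bound, combine

$$c\le(2k+1)(a+b),\qquad o\le4\|v\|^2+2b^o,\qquad\operatorname{tr}(W\Delta^2)\le2\|\Delta\|_F^2$$

with (10)–(12). This gives $\mathcal H[z,z]\le O(k^2+K)\|z\|_F^2$. Taking $C_1$ large proves (b). ∎

### 5.2 Proof of Theorem 1.1

Let $\mathcal U$ be the set of triples $(x,S,t)$ with $x\in\operatorname{int}\mathcal X$, $S$ invertible, $0<t\le\Gamma^{10}$ and $\|G\|_k<2\tau$. On $\mathcal U$, Lemma 1.2 applies and $\|\gamma\|\le1/(8\kappa)$. Writing $G^o=(\gamma^o,W^o)$ and using $\gamma^o=\gamma-\gamma^c$, we obtain

$$\|G^o\|_F\le1+\sqrt{\kappa n}+2\sqrt n\le2\sqrt{\kappa n}.\tag{14}$$

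Consider a curve with $\dot x=Sv$ and $\dot S=S\Delta$, and put $z=(v,\Delta)$. Differentiating (3) gives

$$\dot G=\mathcal Hz+(\Delta\gamma,0)+(\dot t/t)\,G^o,\tag{15}$$

where $\mathcal H$ is regarded as a symmetric operator on pairs.

We will also use the following observation. If a curve in $\mathcal U$ has bounded $z$ on a finite interval, then $S$ tends to an invertible matrix and $x$ converges. The inclusion in Lemma 1.2(a) passes to the limit, so the limit of $x$ lies in $\operatorname{int}\mathcal X$.

**Lemma 5.1.** *Suppose a step (4) starts in $\mathcal U$ with residual $G(0)$, and $\|\bar G-G(0)\|\le\eta$. Then it ends in $\mathcal U$ with a residual $G(1)$ satisfying*

$$\|G(1)\|_k\le\max\{\tau,\|G(0)\|_k\},\qquad\|G(1)-G(0)\|_F\le\eta .$$

*Proof.* The step is the time-one point of the curve with constant $z=-\alpha J(\bar G)$ and $|\dot t/t|\le\delta$. While this curve is in $\mathcal U$, the last two terms of (15) have total Frobenius norm at most

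$$\frac{\alpha}{8\kappa}+2\delta\sqrt{\kappa n}=\frac\alpha{4\kappa}.$$

Hence $\|\dot G\|_F\le2\kappa\alpha=\eta$, and $\|G(s)-\bar G\|\le2\eta$.

Consider a time at which $\|G\|_k\ge\tau$, and put $p=2k-2$. Then $\|G\|_p\ge\tau/2$ and $\|\bar G-G\|_p\le4\eta$. Note that $\|G^{k-1}\|_F=\|G\|_p^{k-1}$. Expanding $(G+(\bar G-G))^{k-1}$ and applying Hölder's inequality gives

$$\frac{\|\bar G^{k-1}-G^{k-1}\|_F}{\|G^{k-1}\|_F}\le\Big(1+\frac{8\eta}\tau\Big)^{k-1}-1\le\frac1{8\kappa^2}.$$

Thus $\|J(\bar G)-J(G)\|_F\le1/(4\kappa^2)$. By (15) and Lemma 1.2(b),

$$\langle J(G),\dot G\rangle\le-\frac\alpha\kappa+\frac{\alpha}{4\kappa}+\frac\alpha{4\kappa}<0 .$$

The derivative of $\operatorname{tr}G^k$ is a positive multiple of this quantity. Therefore $\|G(s)\|_k\le\max\{\tau,\|G(0)\|_k\}<2\tau$ for as long as the curve is in $\mathcal U$. By continuity and the observation above, the curve cannot leave $\mathcal U$ on $[0,1]$. ∎

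**Start of Phase I.** At $(x^0,\Gamma^{-5}I,\Gamma^{10})$, we have $\gamma^o=0$ and $W^o=I$. By (F1), $|\lambda_l(x^0;u)|\le\|u\|/r$. Since $\mathbb E\|g\|^k\le(n+k)^{k/2}$,

$$\operatorname{tr}W^c\le m\big(\Gamma^{-10}r^{-2}(n+k)\big)^{k/2}\le\Gamma^{-10}.$$

Lemma 1.2(c) now gives $\|G\|_F\le\tau$. By Lemma 5.1, $\|G\|_k\le\tau$ throughout Phase I.

**Change of cost.** At the end of Phase I, $t=\Gamma^{-10}$ and $\|S\|\le3$. For both costs, $\|\mathbb E\nabla f(x+Sg)\|\le1$ and $\|\nabla^2f\|\le\Gamma^2$. So for both costs,

$$\|G^o\|_F\le\Gamma^{-10}(3+9\Gamma^2\sqrt n)\le\tau/4 .$$

Phase II therefore starts with $\|G\|_k\le3\tau/2$, and Lemma 5.1 preserves this bound. This proves every claim except the last.

**Accuracy.** Let $(x,S)$ be the final point and $G_0$ its residual. Here $t=\Gamma^{10}$ and $f=f^{\rm II}$. We compare this point with an exactly stationary one.

On $\mathcal U$, the linear map $z\mapsto\mathcal Hz+(\Delta\gamma,0)$ is invertible, and its inverse has norm at most $2\kappa$. Holding $t$ fixed, follow the continuous vector field for which (15) reads $\dot G=-G_0$. Along it, $G(s)=(1-s)G_0$, and

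$$\|z\|_F\le2\kappa\|G_0\|_F\le\sqrt n/4 .$$

By Peano's theorem and the observation above, the curve exists in $\mathcal U$ on $[0,1]$. It ends at a point $(x',S')$ with $\gamma=0$ and $W=I$. The derivative of $t\,\mathbb Ef(x+Sg)$ along the curve is $\langle G^o,z\rangle$. By (14), this function changes by at most $\sqrt\kappa\,n/2$.

Let $y=x'+S'v$ minimize $f$ over $\mathcal X$. Apply the gradient inequality at $x'+S'g$ and take expectations. With all quantities evaluated at $(x',S')$,

$$\begin{aligned}tf(y)&\ge t\,\mathbb Ef(x'+S'g)+\langle\gamma^o,v\rangle-\operatorname{tr}W^o\\&\ge t\,\mathbb Ef(x'+S'g)-\operatorname{tr}W^c-\operatorname{tr}W^o\\&=t\,\mathbb Ef(x'+S'g)-n .\end{aligned}$$

The second line uses $\gamma^o=-\gamma^c$ and Lemma 1.2(c). By Jensen's inequality,

$$f(x)\le\mathbb Ef(x+Sg)\le f(y)+\frac{n+\sqrt\kappa\,n/2}{\Gamma^{10}}\le f(y)+\frac\epsilon2 .$$

Finally, $\Phi(x)\le f(x)$ and $f(y)\le\Phi^*+\epsilon/2$. ∎

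### 5.3 Proof of Lemma 2.1

If $p\ge n$, the error is at most $\xi\sqrt n$. Suppose $p<n$.

We use the matrix deviation inequality [16]. For a bounded set $\mathcal T\subset\mathbb R^n$ containing $0$ and for $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\sup_{y\in\mathcal T}\big|\,\|\Omega^\top y\|-\sqrt p\,\|y\|\,\big|\le C\Big(\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle+u\sup_{y\in\mathcal T}\|y\|\Big).$$

Take $\mathcal T=\{Yw:\|w\|\le1\}$ and $u^2=\log(4T/\zeta)=O(\Lambda)$. The right side is then at most $C_2\sqrt\Lambda\,\|Y\|_F$.

If a unit vector $w$ is orthogonal to the range of $Z$, then $\|\Omega^\top Yw\|\le\xi\sqrt p$. Writing $\Pi=I-QQ^\top$, we conclude that

$$\|Y\Pi\|\le\xi+C_2\sqrt{\Lambda/p}\,\|Y\|_F .$$

If $Z'=YQ$ exactly, then $\hat Y=Y-\Pi Y\Pi$. The error in $Z'$ has spectral norm at most $\xi\sqrt n$, and it changes $\hat Y$ by at most $3\xi\sqrt n$. ∎

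### 5.4 Proof of Theorem 2.2

**Correctness.** Each call to Sketch uses fresh randomness, and there are $2T$ calls. So with probability at least $1-\zeta$, all of them satisfy the bound of Lemma 2.1. Assume this event, and suppose that the estimates before step $\ell$ had error at most $\eta$.

By Theorem 1.1, a difference of the matrices $W$ over $2^j$ steps has Frobenius norm at most $2^j\eta$. Its sketch therefore has error at most

$$C_2\sqrt{\frac{\Lambda}{q4^j}}\,2^j\eta+4\xi\sqrt n\le\frac\eta\nu .$$

The same bound holds for $\bar W^0$. Unrolling step 3 expresses $\bar W^\ell$ as $\bar W^0$ plus one sketch for each nonzero binary digit of $\ell$. This is a sum of at most $\nu$ terms, so $\|\bar W^\ell-W^\ell\|\le\eta$.

Also $\|\bar\gamma^\ell-\gamma^\ell\|\le\xi\le\eta$, and hence $\|\bar G^\ell-G^\ell\|\le\eta$. By induction, all estimates are accurate and Theorem 1.1 applies.

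**Communication.** Each step uses at most four global sums or broadcasts. In a phase, at most $T/2^j$ steps use the exponent $j$. The total number of vectors in a phase is therefore at most

$$n+T+3T\sum_{j\ge0}\min\{n2^{-j},q2^j\}\le n+T+12T\sqrt{nq}=\tilde O(n).$$

On a static network, the nodes build a breadth-first tree rooted at node 1 in $O(D)$ rounds. By pipelining along the tree, a batch of $p$ vectors is summed and broadcast in $O(D+p/B)$ rounds. Adding over all batches gives $\tilde O(D\sqrt n+n/B)$. ∎

### 5.5 Proof of Corollary 2.3

Introduce one scalar variable $y$, and put

$$\mathcal E(x,y)=Uy+\sum_i\sum_{j\ge1}\operatorname{dist}(A_i^jx-b_i^j,\mathcal K_i^j).$$

Minimize $\Phi(x)+2U\mathcal E(x,y)$ subject to

$$A_i^0x-b_i^0+ye_i\in\mathcal K_i^0\ \ (i\in\mathcal N),\qquad\|x\|\le2U,\qquad0\le y\le2U+4 .$$

This problem satisfies Assumption 1.1, with total degree $m+4$ and Lipschitz bound $5U^2$. It satisfies Assumption 1.2 with center $(0,U+2)$, $r=1$ and $R=5U$. The point $(x^*,0)$ is feasible, so Theorem 2.2 gives a feasible pair with

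$$\Phi(x)+2U\mathcal E(x,y)\le\Phi^*+\epsilon .$$

For any feasible pair, $\sum_{i,j}\operatorname{dist}(A_i^jx-b_i^j,\mathcal K_i^j)\le\mathcal E(x,y)$. The saddle-point inequality for $(x^*,\theta^*)$ then gives $\Phi(x)\ge\Phi^*-U\mathcal E(x,y)$. Combining the two bounds yields $U\mathcal E(x,y)\le\epsilon$, and both conclusions follow. ∎

### 5.6 Proof of Theorem 3.1

It suffices to implement the global sums with tolerance $\xi$. We first bound the local vectors, for as long as the previous estimates have been accurate.

Since $0\preceq W_i\preceq W\preceq2I$, the vectors summed inside Sketch have norm at most $2\sqrt n$. The objective part of $\gamma_i$ has norm at most $3\Gamma^{10}$. For the constraint part, apply Step 3 of Section 5.1 to the roots belonging to node $i$. In the coordinates used there, $\|B_2\|\le3\|v\|$, so

$$|\langle\gamma_i^c,v\rangle|\le3\|v\|\operatorname{tr}W_i^c\le6n\|v\| .$$

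Thus every local vector has norm at most $\Gamma^{11}$.

After $j\chi$ rounds of averaging, $N$ times the estimate at node 1 is within $2^{-j}N^{3/2}\Gamma^{11}$ of the true sum. Since $N\le m\le\Gamma$ and $1/\xi\le\Gamma^{O(1)}$, it is enough to take $j=O(\Lambda)$.

A product of $\chi\lceil\log_2(2N)\rceil$ consecutive matrices $V^s$ is within $1/(2N)$ of $\frac1N\mathbf 1\mathbf 1^\top$ in spectral norm. All its entries are therefore positive, so flooding from node 1 reaches every node within that many rounds.

A batch of $p$ vectors thus takes $O(\chi\Lambda\lceil p/B\rceil)$ rounds. The correctness argument and the batch counts of Section 5.4 are unchanged, and they give $\tilde O(\chi(\sqrt n+n/B))$ rounds. The reduction of Section 5.5 does not depend on the network, which proves the last assertion. ∎
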